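\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Step}[1]{\smallskip\noindent\textit{Step #1:}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\title{Critical Dimensions for Cross-Fitting by Random Thinning in Semiparametric Spatial Point Processes}
\author{Claude}
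\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double machine learning for a spatial point pattern forms its folds by random thinning. The folds are dependent unless the pattern is Poisson, so a flexible learner can carry information from the training folds into the held-out score. We determine the worst case of this leakage over all learners, up to constant factors. For an arbitrary fixed covariate map, it is an explicit functional of the occupation measure. For $q$ nuisance covariates generated by a Gaussian field on $\R^d$ with H\"older index $H$, it has phase transitions at $q=d/H$ and $q=2d/H$, and it can grow with the number of dummy points shown to the learner. We deduce a necessary and sufficient condition for the cross-fitted estimator, with a general link, to be asymptotically normal for every learner that has the usual fourth-root rate. The condition is $q<d/H$ if the learner sees the whole map, and $q\le 4d/H$ if it sees a bounded number of dummy points per unit volume. Spatial folds separated by a fixed buffer are valid for every $q$, however thin the buffer is relative to the correlation range.
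\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Double machine learning \citep{chern} is useful because it asks nothing of the nuisance estimator except a rate of convergence. \citet{lin} brought this framework to spatial point patterns whose intensity has a parametric target effect and a nonparametric nuisance effect. They assign each point to one of $V$ folds at random. For a Poisson process the folds are independent, and any learner with error $o_p(n^{-1/4})$ can be used, where $n$ is the volume of the window. This independence characterizes the Poisson process \citep{af}, whereas patterns of trees, crimes and disease cases are usually clustered. For non-Poisson patterns, \citet{lin} prove asymptotic normality for one kernel estimator under a log-linear intensity. They conjecture that weak dependence suffices for other links.

Behind this conjecture is a wider question: when can spatial data be split at random? For cross-validation, the question is disputed \citep{roberts,wadoux}. \citet{rr} analyze the bias caused by correlation, and a recent preprint studies fold geometry from a minimax viewpoint in a block model \citep{memo}. \citet{cronie} develop cross-validation for point processes by thinning. For cross-fitting, one can separate the folds by the range of dependence \citep{gilbert}, or avoid splitting by requiring a stable learner \citep{cao}. \citet{balkus} argue that random folds usually suffice for correlated units. Their main theorem centers the held-out average at its conditional mean given the training data. It does not bound that conditional mean, which is where the failures found below occur. We know of no earlier result giving the order of this term for arbitrary learners in terms of the covariate field.

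\subsection{Contributions}

A learner returns a function of the covariates, while the dependence between folds acts between nearby locations. The learner can exploit this dependence only to the extent that covariate values identify locations. We quantify this effect with matching upper and lower bounds.

First, we find the worst-case leakage for every deterministic covariate map (Theorem~\ref{thm:fixed}). Second, we find it for Gaussian covariate fields, for every number of nuisance covariates and every dummy point rate $\kappa\ge1$, including the logarithms at both critical dimensions (Theorem~\ref{thm:gauss}). Third, we show that thinning is valid for all learners exactly when the leakage is $O(n^{3/4})$ (Theorem~\ref{thm:dml}). This decides the learner-agnostic form of the conjecture of \citet{lin} for the standard cluster models. For planar covariates with exponential covariance, thinning tolerates three nuisance covariates if the learner sees the whole map, and sixteen if it sees only a sample of size comparable to the point pattern. Fourth, we give a splitting scheme that is valid in every dimension (Theorem~\ref{thm:buffer}).

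Section~\ref{sec:setup} defines leakage. Sections~\ref{sec:fixed} and~\ref{sec:gauss} compute it, and Section~\ref{sec:dml} applies the results to inference. The proofs are in the Supplementary Material.

\section{Thinning, Learners and Leakage}\label{sec:setup}

Let $A\subset\R^d$ be a cube made of $n$ unit cells $Q_1,\dots,Q_n$, and let $w_u=(y_u,z_u)$ be the target and nuisance covariates at $u\in A$, with $z_u\in\R^q$. Given the covariates, the observed process $X$ has intensity
\[
\lambda(u)=\Psi\{\tau_{\theta^*}(y_u),\eta^*(z_u)\},
\]
which is bounded away from zero and at most a constant $\beta$. We also regard $\lambda$ as a function of $w$. Let $Y$ be a simple point process on $A$, independent of the covariates, with intensity $\beta$ and pair correlation function $g$. We assume that $X$ retains each $u\in Y$ independently with probability $\lambda(u)/\beta$. Every Cox process driven by $\lambda$ times an independent random field of mean one has this form.

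We take $n$ large and $V\ge2$ fixed. Constants in $\lesssim$, $\gtrsim$, $\asymp$, and the constants $c>0$, do not depend on $n$, the learner, or the dummy point rate $\kappa$ below. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $k(x)=(1+|x|)^{-d-\epsilon_0}$ for a fixed $\epsilon_0>0$.

\begin{assumption}[Regularity conditions for the point process]\hfill
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} (Conditional intensity) There are a random element $\zeta$ and a function $\lambda^\circ(u)=\lambda^\circ(u,Y,\zeta)\ge0$ such that, for all measurable $\phi\ge0$,
\[
E\sum_{u\in Y}\phi(u,Y\setminus\{u\},\zeta)=\int_AE\{\phi(u,Y,\zeta)\lambda^\circ(u)\}\dd u .
\]
For $u\in Q_j$ we have $\lambda^\circ(u,\cdot,\zeta)\le R_j(\zeta)$, where $R_j\ge1$ and $ER_j^m\lesssim1$ for each $m$.
\item\label{P2} (Weak dependence) For each $m\ge2$, the factorial cumulant density $\gamma_m$ of $Y$ satisfies $\sup_{u_1}\int|\gamma_m(u_1,\dots,u_m)|\dd u_2\cdots\mathrm{d}u_m\lesssim1$.
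\item\label{P3} (Covariance decay) $|\cov\{\lambda^\circ(u),\lambda^\circ(v)\}|\lesssim k(u-v)$ for all $u,v$.
\item\label{P4} (Interaction) $g-1$ does not change sign, and $|g(u,v)-1|\ge c$ for $|u-v|\le c$.
\end{enumerate}
\end{assumption}

Conditions \ref{P1} and \ref{P2} hold throughout. The first is the Georgii--Nguyen--Zessin formula \citep{nz} in a random environment, and the second is condition (K3) of \citet{lin} at all orders. Condition \ref{P3} is needed only for fixed maps, and \ref{P4} only for lower bounds.

\begin{example}[Cox Processes]
Take $\zeta$ and $\lambda^\circ$ to be the driving field. All four conditions hold for Thomas and Mat\'ern cluster processes. They also hold for a stationary log-Gaussian Cox process whose log-field has continuous paths and a nonzero covariance between $0$ and a multiple of $k$.
\end{example}

Each point of $X$ is assigned independently and uniformly to one of the folds $X_1,\dots,X_V$. The training information $\cT_v$ consists of the points outside $X_v$ with their covariates, an independent random seed, and information about the covariate map that is specified in each design below. For a function $\phi$ of the covariates, the held-out residual is
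\[
Z_v(\phi)=\sum_{u\in X_v}\phi(w_u)-\frac1V\int_A\phi(w_u)\lambda(u)\dd u .
\]

\begin{definition}[Leakage]
A rule for fold $v$ is a jointly measurable random function $f:\R^q\to[-1,1]$ that depends only on $\cT_v$. For a bounded deterministic weight $a$, write $af$ for the function $a(w)f(z)$. The leakage is
\[
L_n(a)=\sup_f\|Z_V(af)\|_2 ,
\]
where the supremum is over all rules for fold $V$.
\end{definition}

A nuisance error of size $\varepsilon$ perturbs the score by terms $\varepsilon Z_v(af)$, with weights $a$ determined by the link. If $Y$ is Poisson, or if $f$ is deterministic, then $\|Z_V(af)\|_2\lesssim n^{1/2}$. The trivial bound is $L_n(a)\lesssim n$.

\section{Leakage for a Fixed Covariate Map}\label{sec:fixed}

In the \emph{fixed design}, $u\mapsto w_u$ is any deterministic measurable map, the learner knows it, and \ref{P3} holds. Let $\mu$ be the image of Lebesgue measure on $A$ under $u\mapsto z_u$. Disintegrate Lebesgue measure as $\int P_z(\mathrm{d}u)\mu(\mathrm{d}z)$, where $P_z$ is a probability measure on $\{u:z_u=z\}$. Define
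\begin{equation}\label{eq:Lfixed}
p_j(z)=P_z(Q_j),\qquad |p(z)|^2=\sum_{j}p_j(z)^2,\qquad \Lambda_n=\int|p(z)|\,\mu(\mathrm{d}z).
\end{equation}
Thus $|p(z)|^{-2}$ is the effective number of cells in which the value $z$ occurs, and $n^{1/2}\le\Lambda_n\le n$.

\begin{theorem}[Leakage in the Fixed Design]\label{thm:fixed}
For every bounded $a$, $L_n(a)\lesssim\Lambda_n$. If \ref{P4} holds and $a\ge c$, some rule satisfies $EZ_V(af)\gtrsim\Lambda_n$.
\end{theorem}

\begin{example}[Some Maps]
If every value of $z$ is spread evenly over $N$ cells, then $\Lambda_n=nN^{-1/2}$. A nonparametric spatial baseline, $z_u=u$, has $\Lambda_n=n$. A trend in one coordinate of the plane has $\Lambda_n=n^{3/4}$. If the occupation measures of the cells have uniformly bounded densities on a fixed bounded set, then $\Lambda_n\asymp n^{1/2}$.
\end{example}

\section{Leakage for Gaussian Covariate Fields}\label{sec:gauss}

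\subsection{Overview and definitions}

In practice the learner often receives covariate values only at the events and at random dummy points \citep{bad}. To describe what it then knows about the rest of the map, we model the covariates as transformed Gaussian fields, as in \citet{gio}.

In the \emph{Gaussian design}, $G$ is a continuous centered Gaussian field with values in $\R^{q+p}$, and $G_u\sim N(0,I)$ for every $u$. Write $G^z_u$ for its first $q$ coordinates. The covariate $z_u$ is an injective measurable function of $G^z_u$, and $y_u$ is any measurable function of $G_u$. The covariates may therefore be bounded and mutually dependent. The learner sees $(u,w_u)$ for $u\in D$, where $D$ is an independent Poisson process on $A$ of rate $\kappa\ge1$. The rate may depend on $n$, and $\kappa=\infty$ means $D=A$.

\begin{assumption}[Regularity conditions for the covariates] For some $H>0$:
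\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} (Decay) $\|\cov(G_u,G_v)\|\lesssim k(u-v)$.
\item\label{G2} (Local nondeterminism) $\var(G^z_u\mid G_v,\ |v-u|\ge r)\succeq cr^{2H}I$ for $0<r\le1$.
\item\label{G3} (Increments) $E|G^z_u-G^z_v|^2\lesssim|u-v|^{2H}$.
\end{enumerate}
\end{assumption}

Conditions \ref{G1} and \ref{G2} are part of the design, and \ref{G3} is needed only for lower bounds. Local nondeterminism is due to \citet{berman} and \citet{pitt}. All three conditions hold if the coordinates of $G$ are independent Mat\'ern fields and the first $q$ have smoothness $H\in(0,1)$. The exponential covariance has $H=1/2$.

Put $\alpha=d/H$. In this design we define $\Lambda_n=\min(n,\Gamma)$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}
n^{1/2}, & q<\alpha,\\
\{n\log(e\kappa)\}^{1/2}, & q=\alpha,\\
(n\kappa^{q/\alpha-1})^{1/2}, & \alpha<q<2\alpha,\\
\{n\kappa\log(e+n/\kappa)\}^{1/2}, & q=2\alpha,\\
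(n\kappa)^{1-\alpha/q}, & q>2\alpha .
\end{cases}
\end{equation}
Let $\av\phi$ denote the mean of $\phi(w_u)$ under the marginal law of $w_u$. If $\phi$ is random, it is held fixed in this mean.

\subsection{The phase diagram}

\begin{theorem}[Leakage in the Gaussian Design]\label{thm:gauss}
The following hold uniformly in $\kappa\in[1,\infty]$.
\begin{enumerate}[label=(\roman*)]
\item For every bounded $a$ and every rule $f$,
\[
\Big\|\sum_{u\in X_V}(af)(w_u)-\frac nV\av{a\lambda f}\Big\|_2+\Big\|\int_A(af)(w_u)\dd u-n\av{af}\Big\|_2\lesssim\Lambda_n .
\]
In particular, $L_n(a)\lesssim\Lambda_n$.
\item If \ref{P4} and \ref{G3} hold and $a\ge c$, some rule satisfies $EZ_V(af)\gtrsim\Lambda_n$.
\end{enumerate}
When $\kappa$ is bounded and $q>2\alpha$, the rule in (ii) can be a truncated histogram of the nuisance covariates at the training events. This rule does not use their locations.
\end{theorem}

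The last case of \eqref{eq:Gamma} has a simple explanation. A learner with $n\kappa$ rows of data can resolve covariate bins of side $\delta=(n\kappa)^{-1/q}$. Each row reveals the bin of $z_u$ on a neighborhood of volume about $\delta^\alpha$. The learner can therefore align $f(z_u)$ with the clustering on a total volume $n\kappa\delta^\alpha$. Part (i) shows that no other use of the data does better. The first transition, at $q=\alpha$, is the classical threshold for the existence of occupation densities \citep{pitt,gh}.

For differentiable fields and bounded $\kappa$, the exponent is obtained by setting $\alpha=d$.

\begin{proposition}[Smooth Covariates]\label{prop:smooth}
Let $\kappa$ be bounded. Let the coordinates of $G$ be independent Mat\'ern fields, the first $q$ having smoothness at least one. For every $\epsilon>0$, the display in Theorem~\ref{thm:gauss}(i) holds in $L^1$ with right-hand side $n^\epsilon(n^{1/2}+n^{1-d/q})$. If \ref{P4} holds, $a\ge c$ and $q>2d$, a truncated histogram satisfies $EZ_V(af)\gtrsim n^{1-d/q-\epsilon}$.
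\end{proposition}

\begin{remark}[Random cross-validation]
Let $X$ be a homogeneous Poisson sample of sites and let $y_u$ be a bounded response. Expanding $\{y-f(z)\}^2$ and applying Theorem~\ref{thm:gauss}(i) to each term shows that, for every rule, the held-out mean squared error differs from the risk in a new region by $O_p(n^{-1/2}+n^{-\alpha/q})$. There is an extra factor $(\log n)^{1/2}$ at $q=2\alpha$.
\end{remark}

\section{Double Machine Learning}\label{sec:dml}

\subsection{Overview and definitions}

We study the estimator of \citet{lin}. For each $v$, a learner uses $\cT_v$ to produce a twice continuously differentiable path $\theta\mapsto\hat\eta^{(v)}_\theta$ of nuisance functions. Let $\hat\theta^{(v)}$ maximize
\begin{equation}\label{eq:lik}
\sum_{u\in X_v}\log\Psi\{\tau_\theta(y_u),\hat\eta^{(v)}_\theta(z_u)\}-\frac1V\int_A\Psi\{\tau_\theta(y_u),\hat\eta^{(v)}_\theta(z_u)\}\dd u
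\end{equation}
over a compact convex set $\Theta$ with $\theta^*$ in its interior, and let $\hat\theta=V^{-1}\sum_v\hat\theta^{(v)}$. This final step uses the whole map in both designs.

Let $\eta_\theta$ be the deterministic path that the learner estimates. It may depend on $n$, and $\eta_{\theta^*}=\eta^*$. Put
\[
\lambda_\theta(w)=\Psi\{\tau_\theta(y),\eta_\theta(z)\},\quad \psi=\partial_\theta\log\lambda_\theta\big|_{\theta^*},\quad a_0(w)=\partial_e\log\Psi\{\tau_{\theta^*}(y),e\}\big|_{e=\eta^*(z)} .
\]
In the fixed design, $\av\phi$ means $n^{-1}\int_A\phi(w_u)\dd u$.

\begin{assumption}[Regularity conditions for the model]\label{as:model}\hfill
\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} (Smoothness) $\eta_\theta(z)$ and its first three $\theta$-derivatives are uniformly bounded. So are $\log\Psi\{\tau_\theta(y),e\}$ and its first three $(\theta,e)$-derivatives, for $e$ in a fixed neighborhood of the range of the path.
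\item\label{M2} (Orthogonality) $\av{\psi a_0\lambda f}=0$ for every bounded function $f$ of $z$.
\item\label{M3} (Identification) $S_n=\av{\lambda\psi\psi^\top}\succeq cI$. For every $\epsilon>0$, the infimum of $\av{\log^2(\lambda_\theta/\lambda)}$ over $|\theta-\theta^*|\ge\epsilon$ is bounded away from zero.
\end{enumerate}
\end{assumption}

Condition \ref{M2} says that the path has the least favorable direction of \citet[Theorem 1]{lin}. The next definition restates their Assumptions 2 and 4.

\begin{definition}[Admissible Learner]
A learner is admissible if, for every $v$,
\[
\max_{i\le2}\sup_{\theta,z}\big|\partial_\theta^i(\hat\eta^{(v)}_\theta-\eta_\theta)(z)\big|=o_p(1),\qquad
\max_{i\le1}\sup_{z}\big|\partial_\theta^i(\hat\eta^{(v)}_\theta-\eta_\theta)(z)\big|_{\theta=\theta^*}=o_p(n^{-1/4}).
\]
We call thinning valid if every admissible learner satisfies
\begin{equation}\label{eq:linear}
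n^{1/2}(\hat\theta-\theta^*)=S_n^{-1}n^{-1/2}\Big\{\sum_{u\in X}\psi(w_u)-\int_A\psi(w_u)\lambda(u)\dd u\Big\}+o_p(1).
\end{equation}
\end{definition}

\subsection{Asymptotic normality and its failure}

Let $n\Sigma_n$ be the covariance matrix of $\sum_{u\in X}\psi(w_u)$ given the covariates.

\begin{theorem}[Validity of Random Thinning]\label{thm:dml}
Consider either design, and let Assumption~\ref{as:model} hold.
\begin{enumerate}[label=(\roman*)]
\item If $\Lambda_n=O(n^{3/4})$, thinning is valid. If also $\Sigma_n\succeq cI$ with probability tending to one, every admissible learner satisfies
\[
n^{1/2}\Sigma_n^{-1/2}S_n(\hat\theta-\theta^*)\to_dN(0,I).
\]
\item Suppose $a_0\ge c$ and \ref{P4} holds, together with \ref{G3} in the Gaussian design. If $\Lambda_n/n^{3/4}$ is unbounded, there is an admissible learner for which $n^{1/2}(\hat\theta-\theta^*)$ is not tight.
\end{enumerate}
\end{theorem}

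Part (ii) includes the log-linear link, where $a_0=1$. It does not contradict Theorem~4 of \citet{lin}, which concerns their kernel estimator. Substituting \eqref{eq:Gamma} gives the critical dimensions.

\begin{corollary}[Critical Dimensions]
In the Gaussian design, let Assumption~\ref{as:model}, \ref{P4}, \ref{G3} and $a_0\ge c$ hold.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa=\infty$, thinning is valid if and only if $q<d/H$.
\item If $\kappa$ is bounded, thinning is valid if and only if $q\le4d/H$.
\item If $\kappa=n^\chi$ with $\chi\ge0$ and $q>\alpha$, thinning is valid if and only if
\[
\chi\le\frac{\min(2\alpha,\,4\alpha-q)}{4(q-\alpha)},
\]
where the inequality must be strict when $q=2\alpha$.
\end{enumerate}
\end{corollary}

\begin{remark}[Choosing the number of dummy points]
Adding dummy points improves the approximation of the likelihood, but it also tells the learner more about the neighborhood of each training event. For $\alpha\le q\le4\alpha$, the guarantee holds with a sparse dummy sample and is lost with the whole map.
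\end{remark}

\subsection{Buffered folds}

The excess leakage in Theorem~\ref{thm:gauss} comes from held-out locations very close to training locations. A thin buffer removes it, although the folds may remain strongly correlated. Partition $A$ into deterministic Borel sets $A^1,\dots,A^V$ of equal volume, for example by coloring small blocks. Fix $b\in(0,1]$. The learner for fold $v$ now sees the events and the whole map on $\{u\in A:\dist(u,A^v)\ge b\}$, and no other data. In \eqref{eq:lik}, replace $X_v$ by $X\cap A^v$ and $V^{-1}\int_A$ by $\int_{A^v}$.

\begin{theorem}[Validity of Buffered Folds]\label{thm:buffer}
In the Gaussian design, suppose \ref{G2} holds with $G$ in place of $G^z$. For every $q$, every bounded $a$ and every rule $f$,
\[
\Big\|\sum_{u\in X\cap A^v}(af)(w_u)-\frac nV\av{a\lambda f}\Big\|_2+\Big\|\int_{A^v}(af)(w_u)\dd u-\frac nV\av{af}\Big\|_2\lesssim b^{-Hq}n^{1/2}.
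\]
Under Assumption~\ref{as:model}, the conclusions of Theorem~\ref{thm:dml}(i) hold for every admissible learner.
\end{theorem}

The buffer is removed from the training data only. Every event still contributes to \eqref{eq:linear}, so the asymptotic variance is unchanged.

\section{Discussion}

Weak dependence alone does not justify random thinning with arbitrary learners. Even interaction of arbitrarily short range can destroy root-$n$ consistency. Within the class \ref{P1}--\ref{P4}, the order of the leakage depends only on the covariates and on how much of their map the learner sees.

These are worst-case statements. The learners in the lower bounds may use constants from the true law, and a particular smooth or stable learner can behave well beyond the thresholds. The lower bounds show that such behavior cannot be deduced from the fourth-root rate conditions. We have not treated non-Gaussian fields observed only at dummy points, or rate conditions in $L^2$ in place of the supremum norm. For differentiable fields we obtain only the exponent, and only for bounded $\kappa$. There the proof of Theorem~\ref{thm:dml}(i) gives validity for $q<4d$, and we do not claim the converse.

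\newpage
\begin{center}\Large\textbf{Supplementary Material}\end{center}
\appendix
\numberwithin{equation}{section}

Section A proves the main results, using the four lemmas of Section B.

Give each $u\in Y$ independent uniform marks $t_u,U_u\in[0,1]$. Let $u\in X$ when $U_u\le\lambda(u)/\beta$, and let $X_V$ consist of the points of $X$ with $t_u>t_0=1-1/V$. Write $Z=Z_V$ and $\cT=\cT_V$. We may assume $|a|\le1$, and we put $\tilde a=a\lambda/\beta$. In the Gaussian design we identify $z_u$ with $G^z_u$, regard functions of $w_u$ as functions of $G_u$, and put $s=Hq$. Thus $s/d=q/\alpha$.

Let $\cF_t$ be generated by $\zeta$, the seed, and the marked points of $Y$ with $t_u\le t$. In the Gaussian design, $\cF_t$ also contains $D$ and the values of $G$ on
\[
\mathcal S_t=D\cup\{u\in Y:t_u\le t\}.
\]
In both designs $\cT\subset\cF_{t_0}$.

For the lower bounds, divide each cell into a fixed number of congruent cubes, of diameter at most one, on which $|g-1|\ge c$. We keep the notation $Q_j$ for these cubes. This changes \eqref{eq:Lfixed} by a bounded factor. With $\pm$ the sign of $g-1$, define the $\cT$-measurable variables
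\[
\xi_j=\pm\Big\{\sum_{u\in(X\setminus X_V)\cap Q_j}\lambda(u)^{-1}-t_0|Q_j|\Big\}.
\]
Finally, let $\clip(x)=\max\{-1,\min(1,x)\}$.

\section{Proofs of Main Theorems}

\subsection{Proof of Leakage in the Fixed Design (Theorem \ref{thm:fixed})}

\Step{1} We prove the upper bound. Put
\[
F(z)=\int_A\{\lambda^\circ(u)-\beta\}\tilde a(w_u)P_z(\mathrm{d}u).
\]
By \ref{P1}, $E\lambda^\circ(u)=\beta$ for almost every $u$. Hence, for $\mu$-almost every $z$, \ref{P3} and the summability of $k$ over cells give
\[
EF(z)^2\lesssim\iint k(u-v)P_z(\mathrm{d}u)P_z(\mathrm{d}v)\lesssim|p(z)|^2 .
\]
Lemma~\ref{lem:mart} gives
\begin{equation}\label{eq:fixedrep}
Z(af)=M+\int_{t_0}^1E\Big\{\int fF\dd\mu\Bigm|\cF_t\Big\}\dd t .
\end{equation}
By the inequalities of Jensen and Minkowski, $\|Z(af)\|_2\lesssim n^{1/2}+\int\|F(z)\|_2\,\mu(\mathrm{d}z)\lesssim\Lambda_n$.

\Step{2} We prove the lower bound. Take $f=1_B$ in \eqref{eq:fixedrep}, multiply by $\xi_j$, and use Lemma~\ref{lem:mom}(ii):
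\[
V^{-1}\int_BE\{\xi_jF(z)\}\mu(\mathrm{d}z)=E\{\xi_jZ(a1_B)\}\gtrsim\int_Bp_j\dd\mu .
\]
Since the Borel set $B$ is arbitrary, $E\{\xi_jF(z)\}\gtrsim p_j(z)$ almost everywhere. Thus $T(z)=\sum_jp_j(z)\xi_j$ satisfies $E\{T(z)F(z)\}\gtrsim|p(z)|^2$. Lemma~\ref{lem:mom}(i) gives $\|T(z)\|_4^2\lesssim|p(z)|^2$. By Lemma~\ref{lem:clip}, the rule $f(z)=\clip\{T(z)/(C|p(z)|)\}$, for a suitable constant $C$, satisfies $E\{f(z)F(z)\}\gtrsim|p(z)|$. Taking expectations in \eqref{eq:fixedrep} finishes the proof. \qed

\subsection{Proof of the Gaussian Upper Bound (Theorem \ref{thm:gauss}(i))}\label{sec:upper}

Step 1 replaces the rule by the total variation of a random measure. Steps 2--4 bound this measure, and Step 5 treats the integral.

\Step{1} Let $\nu_t$ be the signed measure of Lemma~\ref{lem:krig} with $\mathcal S=\mathcal S_t$ and $\omega=\lambda^\circ$. The pair $(\mathcal S_t,\lambda^\circ)$ is independent of $G$. Given $\cF_t$ and the whole marked process $Y$, the law of $G$ is therefore its Gaussian conditional law given its values on $\mathcal S_t$. Apply Lemma~\ref{lem:mart} to the summands $(af)(w_u)1\{U_u\le\lambda(u)/\beta\}-\av{\tilde af}$. With $N$ the number of points of $Y$ having $t_u>t_0$, we obtain
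\begin{equation}\label{eq:rep}
\sum_{u\in X_V}(af)(w_u)-\frac nV\av{a\lambda f}=M+\av{\tilde af}(N-EN)+\int_{t_0}^1E\Big(\int f\dd\nu_t\Bigm|\cF_t\Big)\dd t .
\end{equation}
The first two terms have $L^2$ norm $O(n^{1/2})$. It remains to bound the $L^2$ norm of the total variation $|\nu_t|$, uniformly in $t$.

\Step{2} Let $\varrho(v)=\min\{1,\dist(v,\mathcal S_t)\}$. Lemma~\ref{lem:krig} applies with this $\varrho$, by \ref{G2}. Let $\bar R(v)$ be the largest $R_j$ over cells within distance one of the cell containing $v$. Given $\zeta$, the expected number of points of $D\cup Y$ within distance $r<1$ of $v$ is $O\{\kappa\bar R(v)r^d\}$. Hence
\begin{equation}\label{eq:smallball}
E[\bar R(v)^21\{\varrho(v)\le r\}]\lesssim\min(1,\kappa r^d).
\end{equation}
Polar coordinates give, for $0<h\le1$,
\[
\int_{|u-v|\le1}\{h+|u-v|+\varrho(v)\}^{-s}\dd u\lesssim1+\int_h^11\{\varrho(v)\le r\}r^{d-s-1}\dd r .
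\]
Apply Lemma~\ref{lem:krig} conditionally on $(\mathcal S_t,\lambda^\circ)$ and take expectations. For a cube $B$ of side $h^H\le1$,
\begin{equation}\label{eq:cube}
\|\nu_t(B)\|_2\lesssim|B|_*\{n\Delta(h)\}^{1/2},\qquad\Delta(h)=1+\int_h^1\min(1,\kappa r^d)r^{d-s-1}\dd r .
\end{equation}

\Step{3} Fix $h\in[0,1]$. Write $\nu_t=\nu^{\rm far}+\nu^{\rm near}$ by restricting $\omega$ to $\{\varrho\ge h\}$ and to $\{\varrho<h\}$. On the first set, $1\{\varrho\le r\}=0$ for $r<h$. Step 2 therefore gives $\|\nu^{\rm far}(B)\|_2\lesssim|B|_*\{n\Delta(h)\}^{1/2}$ for cubes of \emph{every} side at most one. The total variation is the increasing limit of $\sum_B|\nu^{\rm far}(B)|$ over dyadic partitions of $\R^q$, and $\sum_B|B|_*$ is a finite constant. Minkowski's inequality and monotone convergence give
\[
\big\||\nu^{\rm far}|\big\|_2\lesssim\{n\Delta(h)\}^{1/2}.
\]
The near part vanishes if $h=0$. For $h>0$ and finite $\kappa$,
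\[
|\nu^{\rm near}|\le2\int_A\lambda^\circ1\{\varrho<h\}\dd u\lesssim h^d\sum_{x\in D\cup Y}\bar R(x).
\]
By iterating \ref{P1}, the number of points of $D\cup Y$ in a cell has conditional second moment $O(\kappa^2\bar R^2)$ given $\zeta$. Summing $L^2$ norms over cells gives $\||\nu^{\rm near}|\|_2\lesssim n\kappa h^d$.

\Step{4} Because the bound $O(n)$ is trivial, assume $\Gamma\le n$. If $s<2d$, take $h=0$. Then $\Delta(0)$ is of order $1$, $\log(e\kappa)$ or $\kappa^{s/d-1}$ according as $s<d$, $s=d$ or $s>d$. If $s\ge2d$, take $h=(n\kappa)^{-1/s}$, so that $n\kappa h^d=(n\kappa)^{1-d/s}$ and
\begin{equation}\label{eq:Delta}
\Delta(h)\lesssim\kappa\log(e+n/\kappa)\quad(s=2d),\qquad\Delta(h)\lesssim\kappa h^{2d-s}\quad(s>2d).
\end{equation}
In all cases $\||\nu_t|\|_2\lesssim\Gamma$. This proves the bound for the sum.

\Step{5} Let $Y'$ be an independent marked Poisson process of rate $\beta$, and define $X'_V$ from $Y'$ as $X_V$ was defined from $Y$. Repeat Steps 1--4 for $Y'$, with $\lambda^\circ=\beta$, revealing the marked process $Y$ and the values of $G$ on it at time zero. The sets $\mathcal S_t$ now lie in $D\cup Y\cup Y'$, so the same estimates hold. Averaging $\sum_{u\in X'_V}(af)(w_u)$ over $Y'$ gives $V^{-1}\int_A(a\lambda f)(w_u)\dd u$. Jensen's inequality, with $a$ replaced by $a/\lambda$, proves the bound for the integral. \qed

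\smallskip
We record one consequence. For a cube $B$ of side $h^H\le1$, put $F_B=E\{Z(a1_B)\mid\cT\}$. Condition \eqref{eq:rep} and its analogue for $Y'$ on $\cT$, with $f=1_B$. The martingale terms vanish and $|\av{\tilde a1_B}|\lesssim|B|$. Hence \eqref{eq:cube} gives
\begin{equation}\label{eq:FB}
\|F_B\|_2\lesssim|B|\{n\Delta(h)\}^{1/2}.
\end{equation}

\subsection{Proof of the Gaussian Lower Bound (Theorem \ref{thm:gauss}(ii))}\label{sec:lower}

\Step{1} A learner may thin $D$, or sample its own dummy points if $\kappa=\infty$. Since $\Gamma$ is continuous and nondecreasing in $\kappa$, we may lower $\kappa$ and assume that it is finite and $\Gamma=\Lambda_n\le n$. For $0<h\le1$, define
\[
m(h)=\int_{|x|\le1}\min\{1,(h/|x|)^s\}\dd x\asymp h^s\Big(1+\int_h^1r^{d-s-1}\dd r\Big).
\]
Then $\Delta(h)\lesssim m(h)h^{-s}$. Also $m(h)$ is of order $h^s$, $h^d\log(e/h)$ or $h^d$ according as $s<d$, $s=d$ or $s>d$.

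Let $\delta_1<\dots<\delta_J\le1$ be powers of two, with $\delta_i=h_i^H$, such that
\begin{equation}\label{eq:scales}
n\kappa h_i^s\gtrsim1,\qquad\kappa m(h_i)\lesssim1 .
\end{equation}
Partition $[0,1)^q$ into dyadic cubes $B$ of side $\delta_1$, and let $B_i\supset B$ be the dyadic cube of side $\delta_i$. Let $N_j(B_i)$ count the points $x\in D\cap Q_j$ with $z_x\in B_i$. Define the $\cT$-measurable statistic
\[
T_B=\sum_j\xi_j\sum_{i=1}^J\delta_i^{-q/2}N_j(B_i).
\]

\Step{2} We bound $E(T_BF_B)$ from below. Let $0<r=|u-v|\le1$ and $x\in B$. Given $z_u=x$, the vector $z_v$ is Gaussian with mean $Kx$, where $K=\cov(z_v,z_u)$. By \ref{G3},
\[
\|K-I\|_F^2=E|E(z_v-z_u\mid z_u)|^2\lesssim r^{2H}.
\]
By \ref{G2} and \ref{G3}, the conditional covariance has all eigenvalues of order $r^{2H}$. The conditional density is therefore at least $cr^{-s}$ on the ball of radius $r^H$ about $x$. This ball meets $B_i$ in volume at least $c\min(\delta_i,r^H)^q$. It follows that
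\begin{equation}\label{eq:twopoint}
\pr(z_u\in B,\ z_v\in B_i)\gtrsim|B|\min\{1,(h_i/r)^s\}.
\end{equation}
Lemma~\ref{lem:mom}(ii), applied given $(G,D)$, and Campbell's formula now give
\begin{align}
E(T_BF_B)=E\{T_BZ(a1_B)\}&\gtrsim\kappa\sum_i\delta_i^{-q/2}\sum_j\iint_{Q_j^2}\pr(z_u\in B,\ z_v\in B_i)\dd u\dd v\nonumber\\
&\gtrsim n\kappa|B|\sum_im(h_i)h_i^{-s/2}.\label{eq:covlow}
\end{align}

\Step{3} We bound $\|T_B\|_4$. For $i\le i'$, the square of $\sum_jN_j(B_i)N_j(B_{i'})$ counts quadruples $x_1,\dots,x_4\in D$ such that $z_{x_1},z_{x_2}\in B_i$, $z_{x_3},z_{x_4}\in B_{i'}$, and $x_3,x_4$ lie in the cells of $x_1,x_2$ respectively. Condition on the covariates at these points in this order. By \ref{G2}, a point at distance $r>0$ from the earlier ones falls in a given cube of side $h^H$ with conditional probability
\[
\lesssim h^s+1\{r\le1\}\min\{1,(h/r)^s\}.
\]
Separate the patterns of coinciding points, apply the multivariate Campbell formula, and integrate in reverse order. By \eqref{eq:scales}, a new point $x_3$ or $x_4$, being confined to one cell, contributes $O\{\kappa m(h_{i'})\}=O(1)$. A new point $x_1$ or $x_2$ contributes $O\{n\kappa h_i^s+\kappa m(h_i)\}=O(n\kappa\delta_i^q)$. A repeated point contributes at most $1\lesssim n\kappa\delta_i^q$. Thus $\|\sum_jN_j(B_i)N_j(B_{i'})\|_2\lesssim n\kappa\delta_i^q$. Lemma~\ref{lem:mom}(i) and Minkowski's inequality give
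\begin{equation}\label{eq:fourth}
\|T_B\|_4^2\lesssim n\kappa\sum_{i\le i'}(\delta_i/\delta_{i'})^{q/2}\lesssim n\kappa J .
\end{equation}

\Step{4} Apply Lemma~\ref{lem:clip} with \eqref{eq:FB}, \eqref{eq:covlow} and \eqref{eq:fourth}. For a suitable deterministic $\tau$, the rule $f=\sum_B1_B\,\clip(T_B/\tau)$ satisfies
\[
EZ(af)=\sum_BE\{F_B\,\clip(T_B/\tau)\}\gtrsim\frac{n^{1/2}\kappa\{\sum_im(h_i)h_i^{-s/2}\}^2}{J\,\Delta(h_1)^{1/2}} .
\]
We choose the scales as follows. In each case, $\Gamma\le n$ implies \eqref{eq:scales}.
\begin{itemize}
\item If $s<2d$, take $J=1$ and $\kappa m(h_1)\asymp1$. Then $m(h_1)h_1^{-s}\asymp\Gamma^2/n$, so $n\kappa h_1^s\asymp n^2/\Gamma^2$. The bound is at least of order $\{nm(h_1)h_1^{-s}\}^{1/2}\asymp\Gamma$.
\item If $s=2d$, take all dyadic scales from $h_1\asymp(n\kappa)^{-1/s}$ to $h_J\asymp\kappa^{-1/d}$. Then $J\asymp\log(e+n/\kappa)$ and $m(h_i)h_i^{-s/2}\asymp1$. By \eqref{eq:Delta}, the bound is at least of order $(n\kappa J)^{1/2}\asymp\Gamma$.
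\item If $s>2d$, take $J=1$ and $h_1\asymp(n\kappa)^{-1/s}$, so that $\kappa m(h_1)\asymp\Gamma/n$. By \eqref{eq:Delta}, the bound is at least of order $n\kappa h_1^d\asymp\Gamma$.
\end{itemize}

\Step{5} We prove the claim about histograms. Let $\kappa$ be bounded and $s>2d$. Use cubes of side $\delta=h^H\asymp n^{-1/q}$, and now let $T_B=\pm\#\{u\in X\setminus X_V:z_u\in B\}$. Formula \eqref{eq:crosscov} and \eqref{eq:twopoint} give $E(T_BF_B)\gtrsim n|B|m(h)\asymp h^d$, and \eqref{eq:FB} gives $\|F_B\|_2\lesssim h^d$. The product densities of $Y$ are bounded, by \ref{P1}. In the expansion of $ET_B^4$, each new point therefore contributes $O(n\delta^q+1)=O(1)$, by \ref{G2} with $r=1$. Lemma~\ref{lem:clip}, summed over the cubes, gives $EZ(af)\gtrsim nh^d\asymp n^{1-\alpha/q}$. \qed

\subsection{Proof for Smooth Covariates (Proposition \ref{prop:smooth})}

\Step{1} We bound the conditional variance by the test function method of \citet{pitt}. Let $l$ be an integer at least as large as the smoothness of each nuisance coordinate. For a finite set $\mathcal S$ and $v\notin\mathcal S$, let $r_1\le r_2\le\cdots$ be the distances from $v$ to its points, capped at one and padded with ones. If $r_i<1$, let $L_i$ be an affine function with unit gradient that vanishes at the $i$th nearest point and equals $r_i$ at $v$. Otherwise let $L_i=1$. Take a smooth bump $\varphi$ supported in the open unit ball with $\varphi(0)=1$. The function
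\[
x\mapsto\varphi\{(x-v)/r_{l+1}\}\prod_{i\le l}L_i(x)
\]
vanishes on $\mathcal S$ and equals $r_1\cdots r_l$ at $v$. The reproducing kernel space of a Mat\'ern field of smoothness $\varsigma$ is the Sobolev space of order $\varsigma+d/2$. By scaling, the function has norm $O(r_{l+1}^{l-\varsigma})=O(1)$ there. The Cauchy--Schwarz inequality gives $\var(G^z_v\mid G_{\mathcal S})\succeq c(r_1\cdots r_l)^2I$.

\Step{2} Fix any $H>1$. By Step 1, Lemma~\ref{lem:krig} applies with $\varrho(v)=(r_1\cdots r_l)^{1/H}$. Bound $\varrho(v)^{-d}$ by the sum of $\prod_i|x_i-v|^{-d/H}$ over tuples of at most $l$ distinct points of $\mathcal S_t$ within distance one of $v$, including the empty tuple. Since $d/H<d$, iterating \ref{P1} gives $E\{\bar R(v)^2\varrho(v)^{-d}\}\lesssim1$. Markov's inequality gives \eqref{eq:smallball}, and hence also $E|\nu^{\rm near}|\lesssim nh^d$. Section~\ref{sec:upper} now applies in $L^1$ with $\alpha=d/H$, and \eqref{eq:FB} still holds. Letting $H\downarrow1$ proves the upper bound.

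\Step{3} Use the histogram of Section~\ref{sec:lower}, with $\delta\asymp n^{-1/q}$. Then $\|T_B\|_4\lesssim1$ and $\|F_B\|_2\lesssim\delta^{d/H}$. Condition \ref{G3} holds with any index $H'<1$. If $z_u$ is in the middle half of $B$ and $|u-v|^{H'}\le c\delta$, Chebyshev's inequality shows that $z_v\in B$ with conditional probability at least $1/2$. Thus $E(T_BF_B)\gtrsim\delta^{d/H'}$, and Lemma~\ref{lem:clip} gives $EZ(af)\gtrsim n\delta^{2d/H'-d/H}$. Let $H$ and $H'$ tend to one. \qed

\subsection{Proof of Validity of Random Thinning (Theorem \ref{thm:dml})}

\Step{1} This step holds for every admissible learner, whatever $\Lambda_n$ is. Since $\#X=O_p(n)$, replacing $\hat\eta^{(v)}_\theta$ by $\eta_\theta$ changes \eqref{eq:lik} and its first two derivatives by $o_p(n)$, uniformly in $\theta$. For a bounded deterministic $\phi$,
\[
\sum_{u\in X_v}\phi(w_u)=\frac nV\av{\lambda\phi}+O_p(n^{1/2}),\qquad\int_A\phi(w_u)\dd u=n\av\phi+O_p(n^{1/2}).
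\]
This follows from Lemma~\ref{lem:mom}(i) and, in the Gaussian design, Gebelein's inequality $|\cov\{\phi(G_u),\phi(G_{u'})\}|\le\|\cov(G_u,G_{u'})\|\var\,\phi(G_u)$.

By \ref{M1}, the criterion along $\eta_\theta$ and its Hessian are Lipschitz with constant $O_p(n)$. Hence $V/n$ times \eqref{eq:lik} equals $\av{\lambda\log\lambda_\theta-\lambda_\theta}+o_p(1)$ uniformly. This function lies below its value at $\theta^*$ by at least $c\av{\log^2(\lambda_\theta/\lambda)}$, so \ref{M3} gives $\hat\theta^{(v)}\to_p\theta^*$. Its Hessian at $\theta^*$ is $-S_n$. Let $W_v$ be the gradient of \eqref{eq:lik} at $\theta^*$. Taylor's formula yields
\begin{equation}\label{eq:taylor}
\hat\theta-\theta^*=n^{-1}\sum_v\{S_n^{-1}+o_p(1)\}W_v .
\end{equation}

\Step{2} We prove (i). Choose deterministic $\varepsilon_n=o(n^{-1/4})$ that bounds the learner's errors at $\theta^*$ with probability tending to one. On that event, the error in $\hat\eta^{(v)}_{\theta^*}$ is $\varepsilon_nf_0$ and the error in its derivative is $\varepsilon_nf_1$. Here $f_0$ and the coordinates of $f_1$ are rules, defined off the event by clipping. By \ref{M1}, there is a bounded deterministic vector $a_1(w)$ such that
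\[
W_v=Z_v(\psi)+\varepsilon_nZ_v(a_1f_0+a_0f_1)-\frac{\varepsilon_n}V\int_A(\psi a_0\lambda f_0)(w_u)\dd u+O_p(n\varepsilon_n^2).
\]
By \ref{M2}, the integral is zero in the fixed design and is centered as in Theorem~\ref{thm:gauss}(i) in the Gaussian design. Theorems~\ref{thm:fixed} and~\ref{thm:gauss} give
\[
W_v=Z_v(\psi)+O_p(\varepsilon_n\Lambda_n+n\varepsilon_n^2)=Z_v(\psi)+o_p(n^{1/2}).
\]
Substitution in \eqref{eq:taylor} proves \eqref{eq:linear}. Given the covariates, the cumulants of order $m\ge3$ of the normalized score are $O(n^{1-m/2})$, by Lemma~\ref{lem:mom}(i). The method of moments gives the normal limit.

\Step{3} We prove (ii). Work along a subsequence with $\Lambda_n/n^{3/4}\to\infty$, and put $\varepsilon_n=n^{1/8}\Lambda_n^{-1/2}$. Then $\varepsilon_n=o(n^{-1/4})$ and $\varepsilon_n\Lambda_n/n^{1/2}\to\infty$. Let $f^{(v)}$ be the rule for fold $v$ supplied by the lower bound with $a=a_0$. The learner
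\[
\hat\eta^{(v)}_\theta=\eta_\theta+\varepsilon_n(\theta_1-\theta^*_1)f^{(v)}
\]
is admissible, and $W_v=Z_v(\psi)+\varepsilon_nZ_v(a_0f^{(v)})(1,0,\dots,0)^\top$. Each $Z_v(a_0f^{(v)})$ has mean at least $c\Lambda_n$ and $L^2$ norm $O(\Lambda_n)$. By the Paley--Zygmund inequality, their sum exceeds $c\Lambda_n/2$ with probability bounded away from zero. Since $S_n$ is bounded, \eqref{eq:taylor} shows that $n^{1/2}|\hat\theta-\theta^*|\gtrsim\varepsilon_n\Lambda_n/n^{1/2}$ with probability bounded away from zero. \qed

\subsection{Proof of Validity of Buffered Folds (Theorem \ref{thm:buffer})}

Let $\mathcal S$ be the training region. Let $\mathcal G$ be generated by $\zeta$, the seed, and the marked points of $Y$ and values of $G$ on $\mathcal S$. Then $f$ is $\mathcal G$-measurable. Put $\phi=\tilde af$ and $\hat\phi(u)=E\{\phi(G_u)\mid\mathcal G\}$.

\Step{1} We show that every finite measure $\omega$ on $A^v$ determined by $Y$ satisfies
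\begin{equation}\label{eq:condvar}
E\Big[\Big(\int\{\phi(G_u)-\hat\phi(u)\}\omega(\mathrm{d}u)\Big)^2\Bigm|\mathcal G,Y\Big]\lesssim b^{-2H}\sum_j\omega(Q_j)^2 .
\end{equation}
This is a variance inequality of the type in \citet{arcones}. By Jensen's inequality, it suffices to treat a measure with one atom $u_j$ in each cell that it charges. The residuals $e_j=G_{u_j}-E(G_{u_j}\mid G_{\mathcal S})$ have joint covariance dominated by that of the $G_{u_j}$, which has bounded norm by \ref{G1}. Each $e_j$ has covariance at least $cb^{2H}I$. The orthogonal projections $\Pi_j$ onto the spans of the coordinates of $e_j$ therefore satisfy $\sum_j\Pi_j\preceq Cb^{-2H}I$. On the Wiener chaos of order $m\ge1$,
\[
\sum_j\Pi_j^{\otimes m}\preceq\sum_j\Pi_j\otimes I^{\otimes(m-1)}\preceq Cb^{-2H}I .
\]
Summing over $m$ gives $\var\sum_j\phi_j(e_j)\lesssim b^{-2H}\sum_j\var\,\phi_j(e_j)$ for any square-integrable functions $\phi_j$. This proves \eqref{eq:condvar}.

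\Step{2} With sums over $u\in Y\cap A^v$, the centered sum in the theorem equals
\begin{multline*}
\sum[(af)(G_u)1\{U_u\le\lambda(u)/\beta\}-\phi(G_u)]+\sum\{\phi(G_u)-\hat\phi(u)\}\\
+\sum\{\hat\phi(u)-\av\phi\}+\av\phi\{\#(Y\cap A^v)-\beta n/V\}.
\end{multline*}
Given $(\mathcal G,Y,G)$, the first sum has independent centered terms, so it is $O(n^{1/2})$ in $L^2$. So is the last term. The second sum is $O(b^{-H}n^{1/2})$, by \eqref{eq:condvar}.

For the third sum, apply Lemma~\ref{lem:mart} from time zero, with initial information $\mathcal G$, revealing only the marked locations in $A^v$. It remains to bound the total variation of the measure in Lemma~\ref{lem:krig} with $\omega=\lambda^\circ1_{A^v}$. We may take $\varrho=b1_{A^v}$, so the singular kernel is at most $b^{-s}$. Summing over cubes as in Section~\ref{sec:upper} gives $O(b^{-s/2}n^{1/2})$.

The centered integral splits into analogues of the second and third sums. These are bounded by \eqref{eq:condvar} and by Lemma~\ref{lem:krig} with $\omega=1_{A^v}$. Finally, the proof of Theorem~\ref{thm:dml}(i) applies with $\Lambda_n$ replaced by $n^{1/2}$. \qed

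\section{Proofs of Auxiliary Lemmas}

\subsection{Revealing the held-out points}

Ordering points by time marks to obtain a martingale is a standard device; see \citet{lp} for Poisson processes.

\begin{lemma}[Martingale Decomposition]\label{lem:mart}
Let $\phi(u,w,x)$ be an $\cF_{t_0}$-measurable random function bounded by a constant, and let $\bar\phi(u,w)=\int_0^1\phi(u,w,x)\dd x$. Then
\[
\sum_{u\in Y,\ t_u>t_0}\phi(u,w_u,U_u)=M+\int_{t_0}^1E\Big\{\int_A\lambda^\circ(u)\bar\phi(u,w_u)\dd u\Bigm|\cF_t\Big\}\dd t,
\]
where $E(M\mid\cF_{t_0})=0$ and $EM^2\lesssim n$. This holds for any starting time. It also holds on a subregion of $A$, with the marked points outside that subregion allowed in the initial information. If $\phi$ does not depend on $w$, the covariates at the new points need not be revealed.
\end{lemma}

\begin{proof}
Let $K_t$ be bounded and predictable. Neither $K_{t_u}$ nor the function $\phi$ changes when a point $u$ with $t_u>t_0$ is deleted. The marks, the covariates, $D$ and the seed are generated independently of $(Y,\zeta)$. Thus \ref{P1} gives
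\[
E\sum_{u\in Y,\ t_u>t_0}K_{t_u}\phi(u,w_u,U_u)=\int_{t_0}^1E\Big\{K_t\int_A\lambda^\circ(u)\bar\phi(u,w_u)\dd u\Big\}\dd t .
\]
This identifies the stated integral as the compensator of the sum \citep[Chapter VIII]{bremaud}. The compensator is continuous, so the martingale has quadratic variation $\sum\phi^2\lesssim\#Y$. Hence $EM^2\lesssim n$. The same deletion argument applies to each variant.
\end{proof}

\subsection{The predicted occupation measure}

Let $\mathcal S\subset A$ and a bounded function $\omega\ge0$ be deterministic, and let $|\tilde a|\le1$. For $B\subset\R^q$ put $\phi_B(G_u)=\tilde a(G_u)1_B(G^z_u)$ and
\[
\nu(B)=\int_A\omega(u)\big[E\{\phi_B(G_u)\mid G_{\mathcal S}\}-E\phi_B(G_u)\big]\dd u,\qquad|B|_*=\int_Be^{-|x|^2/8}\dd x .
\]

\begin{lemma}[Variance of the Predicted Occupation Measure]\label{lem:krig}
Assume \ref{G1}. Suppose that, for some $\varrho:A\to[0,1]$,
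\[
\var(G^z_v\mid G^z_u)\succeq c\min(1,|u-v|)^{2H}I,\qquad\var(G^z_v\mid G_{\mathcal S})\succeq c\varrho(v)^{2H}I .
\]
Then, uniformly in $\mathcal S$ and $\omega$, every cube $B$ of side $h^H\le1$ satisfies
\[
E\nu(B)^2\lesssim|B|_*^2\iint\omega(u)\omega(v)\Big[k(u-v)+\frac{1\{|u-v|\le1\}}{\{h+|u-v|+\varrho(v)\}^{s}}\Big]\dd u\dd v .
\]
\end{lemma}

\begin{proof}
\textit{Step 1:} Write $G=\hat G+e$, where $\hat G_u=E(G_u\mid G_{\mathcal S})$. Let $G'=\hat G+e'$, where $e'$ is an independent copy of $e$. Then
\[
E\nu(B)^2=\iint\omega(u)\omega(v)\,\Phi(u,v)\dd u\dd v,\qquad\Phi(u,v)=\cov\{\phi_B(G_u),\phi_B(G'_v)\}.
\]
The vectors $G_u$ and $G'_v$ are standard Gaussian, with cross-covariance $\hat K(u,v)=\cov(\hat G_u,\hat G_v)$. For any vectors $x,x'$,
\begin{align}
\var(x'^\top G'_v-x^\top G_u)&=\var(x'^\top\hat G_v-x^\top\hat G_u)+\var(x'^\top e_v)+\var(x^\top e_u)\nonumber\\
&\ge\max\big\{\tfrac12\var(x'^\top G_v-x^\top G_u),\ \var(x'^\top e_v)\big\}.\label{eq:replica}
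\end{align}
Taking unit vectors gives $\|\hat K\|\le(1+\|K\|)/2$, where $K(u,v)=\cov(G_u,G_v)$. By \ref{G1}, there is a constant $r_0\ge1$ such that $\|\hat K(u,v)\|\le3/4$ when $|u-v|>r_0$.

\Step{2} Suppose $|u-v|>r_0$. For $0\le t\le1$, consider the joint density of two standard Gaussian vectors with cross-covariance $t\hat K$. Its covariance matrix has eigenvalues in $[1/4,7/4]$. Its second derivative in $t$ is therefore $O\{\|\hat K\|^2e^{-(|x|^2+|x'|^2)/8}\}$. Its first derivative at $t=0$ is $x^\top\hat Kx'$ times the product density. Put $\sigma=E\{G_u\phi_B(G_u)\}$, so that $|\sigma|\lesssim|B|_*$. Taylor's formula gives
\[
|\Phi(u,v)-\sigma^\top\hat K(u,v)\sigma|\lesssim|B|_*^2\|\hat K(u,v)\|_F^2 .
\]

\Step{3} Suppose $|u-v|\le r_0$. Then
\[
|\Phi(u,v)-\sigma^\top\hat K(u,v)\sigma|\lesssim|B|_*^2+\pr(G^z_u\in B,\ G'^z_v\in B).
\]
By \eqref{eq:replica}, $\var(G'^z_v\mid G^z_u)\succeq cr^{2H}I$, where $r=\max\{\min(1,|u-v|),\varrho(v)\}$. The probability is thus at most a constant times
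\[
\pr(G^z_u\in B)\min\{1,(h/r)^s\}\lesssim\pr(G^z_u\in B)\,|B|\,(h+r)^{-s}\lesssim|B|_*^2(h+r)^{-s}.
\]
The last inequality uses $|x'|^2\le2|x|^2+2q$ for $x,x'\in B$. Since $k(u-v)\gtrsim1$ here, these pairs are covered by the claimed kernel.

\Step{4} It remains to integrate the terms involving $\hat K$. No pointwise decay of $\hat K$ is needed, because conditional expectation reduces variance. First,
\[
\iint\omega(u)\omega(v)\sigma^\top\hat K\sigma=\var\int\omega\,\sigma^\top\hat G\le\var\int\omega\,\sigma^\top G\lesssim|\sigma|^2\iint\omega(u)\omega(v)k(u-v).
\]
Second, $|\hat G_u|^2$ differs from $E(|G_u|^2\mid G_{\mathcal S})$ by a constant, and $\cov(|\hat G_u|^2,|\hat G_v|^2)=2\|\hat K(u,v)\|_F^2$. Therefore
\[
\iint\omega(u)\omega(v)\|\hat K\|_F^2=\tfrac12\var\int\omega|\hat G|^2\le\tfrac12\var\int\omega|G|^2\lesssim\iint\omega(u)\omega(v)k(u-v).
\]
Combining Steps 2--4 proves the lemma.
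\end{proof}

\subsection{Moments and truncation}

\begin{lemma}[Moments of the Folds]\label{lem:mom}
Condition on the covariates and on $D$. The coefficients and functions below may depend on these, but not on the points.
\begin{enumerate}[label=(\roman*)]
\item The cumulant of order $m$ of $\sum\phi(u)$, summed over any union of folds, is $O(\int_A|\phi|^m)$. In particular, $E(\sum_jc_j\xi_j)^4\lesssim(\sum_jc_j^2)^2$.
\item Under \ref{P4}, $E\{\xi_jZ(\phi)\}\gtrsim\int_{Q_j}\phi(w_u)\dd u$ for every bounded $\phi\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Independent thinning multiplies $\gamma_l$ by the retention probabilities. With $\gamma_1=\beta$, the cumulant is therefore bounded by a finite sum of integrals of $|\gamma_l|\prod_{i\le l}|\phi(u_i)|^{m_i}$, where $\sum_im_i=m$. The product is at most $\sum_i|\phi(u_i)|^m$, so symmetry and \ref{P2} prove the first claim. The fourth moment of a centered variable is its fourth cumulant plus three times its squared variance, which proves the second.

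No point belongs to two folds. Campbell's formula gives, for bounded $\phi'$,
\begin{equation}\label{eq:crosscov}
E\Big\{Z(\phi)\sum_{v\in X\setminus X_V}\phi'(v)\Big\}=\frac{t_0}V\iint\phi(w_u)\phi'(v)\lambda(u)\lambda(v)\{g(u,v)-1\}\dd u\dd v .
\end{equation}
Take $\phi'=\pm1_{Q_j}/\lambda$ and recall that $EZ(\phi)=0$. The integrand is nonnegative, and restricting it to $Q_j\times Q_j$ proves (ii).
\end{proof}

\begin{lemma}[Truncation]\label{lem:clip}
Suppose $E(FT)\ge x_1>0$, $\|F\|_2\le x_2$ and $\|T\|_4^2\le x_3$. With $\tau=2x_2x_3/x_1$,
\[
E\{F\,\clip(T/\tau)\}\ge\frac{x_1^2}{4x_2x_3}.
\]
\end{lemma}

\begin{proof}
We have $|T-\tau\,\clip(T/\tau)|\le T^2/\tau$. By the Cauchy--Schwarz inequality, $\tau E\{F\,\clip(T/\tau)\}\ge x_1-x_2x_3/\tau=x_1/2$.
\end{proof}

\end{document}
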